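\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Ii}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{The Smallest Tail Indices of PageRank and the Max-Linear Model
in Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
PageRank and the Max-linear model are often expected to share a tail index
and to inherit it from the personalization vector when that vector has the
heaviest tail. We determine how heavy their tails can be. The graph has
i.i.d.\ bounded out-degrees with minimum $d\ge2$, and its links choose their
targets independently so that the in-degrees have tail index $\alpha>1$.
We prove lower bounds for both tail indices that hold, with high probability,
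for all personalization vectors at once, including vectors chosen after the
graph is seen. We construct vectors that attain the underlying rank--size
bounds up to logarithmic factors. The two optimal bounds differ exactly when
$\alpha<d/(d-1)$. For i.i.d.\ Pareto personalization of index $\beta<1$,
independent of the graph, we find a critical value of $\beta$ below which
the tail index stops decreasing and the extremal index, defined conditionally
on the graph, is zero.
\end{abstract}

\section{Introduction}
The tail of an influence index shows how far the leading nodes of a network
stand above the ordinary ones. We consider two such indices on a directed
graph with nodes $1,\dots,n$ and out-degrees $D_i$. Given a damping factor
$c\in(0,1)$ and a personalization vector $Q\in[0,\infty)^n$, PageRank $R$ and
the Max-linear model $R^*$ (cf.\ \cite{GK}) are defined by
\begin{equation}\label{def}
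R_v=\sum_{i\to v}\frac{c}{D_i}R_i+Q_v,\qquad
R^*_v=\bigvee_{i\to v}\frac{c}{D_i}R^*_i\vee Q_v .
\end{equation}
The sum and the maximum run over the links into $v$. Both models are
homogeneous in $Q$, so we do not normalize $Q$.

Markovich \cite[Theorem 4 and Section 5]{M17} studies sums and maxima of
random length and applies the results to (\ref{def}). She concludes that both
models have tail index $\min(k,\alpha,\beta)$, where $k$, $\alpha$ and $\beta$
are the tail indices of the followers' ranks, the in-degree and the
personalization. For $\beta\le k$ the extremal index is given as $(1-c)^\beta$.
Every $\beta>0$ is allowed there, which suggests that a suitable
personalization makes the tails arbitrarily heavy. On a graph, however, a node
of high rank raises the ranks of all nodes downstream of it, and with them the
rank of an ordinary node. We find the limit that this effect imposes.

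The following random graph is used throughout. The out-degrees are i.i.d.\
copies of an integer random variable (r.v.) $D$ with
\[
2\le d\le D\le\Delta<\infty,\qquad P\{D=d\}>0 .
\]
Each link independently chooses its target $v$ with probability $p_v$
proportional to $v^{-1/\alpha}$, where $1<\alpha\le\infty$. Loops and multiple
links are kept. The mean in-degree of node $v$ is of order $(n/v)^{1/\alpha}$,
so the in-degrees have tail index $\alpha$. The case $\alpha=\infty$ means
uniform targets. The function
\[
m(s)=c^sE D^{1-s}
\]
decreases from $m(0)\ge2$ to $m(1)=c$. Let $\gamma\in(0,1)$ be the root of
$m(\gamma)=1$, and put
\begin{equation}\label{kappa}
\eta=1-\frac1\alpha,\qquad \rho=\min(1,d\eta),\qquad
\kappa=\frac{\rho\gamma}{1-\gamma+\rho\gamma},\qquad \kappa^*=\rho\gamma .
\end{equation}

Our main result is that the smallest tail index over all personalization
vectors is $\kappa$ for PageRank and $\kappa^*$ for the Max-linear model. The
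vectors may depend on the graph, and tail indices are understood in the
logarithmic sense of Definition \ref{D1}. If $\alpha\ge d/(d-1)$, then
$\kappa=\kappa^*=\gamma$. Otherwise $\kappa^*<\kappa<\gamma$. For instance,
$c=0.85$, $D\equiv5$ and $\alpha=1.1$ give $\gamma\approx0.91$,
$\kappa\approx0.82$ and $\kappa^*\approx0.41$.

Section \ref{S2} contains definitions and earlier results. The lower bounds
are proved in Section \ref{S3} (Theorem \ref{T1}), and vectors attaining them
are constructed in Section \ref{S4} (Theorem \ref{T2} and Corollary \ref{C1}).
In Section \ref{S5} we return to i.i.d.\ personalization and find the tail and
extremal indices in the Pareto case with infinite mean (Theorems \ref{T3} and
\ref{T4}).

\section{Related Work}\label{S2}
For $x\in[0,\infty)^n$ let $x_{(1)}\ge\dots\ge x_{(n)}$ be the ordered
entries. The empirical law of $x$ puts mass $1/n$ at each entry.

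\begin{definition}\label{D1}
A probability distribution $F$ on $[0,\infty)$ has tail index $s$ if
$1-F(x)=x^{-s+o(1)}$ as $x\to\infty$.
\end{definition}

We apply this to weak limits of the empirical laws of rescaled ranks. The next
definition adapts the extremal index of a stationary sequence \cite{LLR} to a
given network. Here $P_G$ denotes probability conditional on the graph.

\begin{definition}\label{D2}
For random $Q$, the ranks $R_v$ have extremal index $\theta$ if for each
$\tau>0$ there are levels $x_n$, depending on the graph, such that in
probability
\[
\sum_{v=1}^nP_G\{R_v>x_n\}\to\tau,\qquad
P_G\{R_{(1)}\le x_n\}\to e^{-\theta\tau}.
\]
\end{definition}

The approach of \cite{M17} was developed in \cite{MR,M22a,M22b}. These papers
give conditions on an array of prescribed input series under which sums and
maxima inherit the indices of the heaviest series. The tail of PageRank was
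derived from a distributional fixed-point equation in \cite{JO,VL}, and for
directed configuration models and inhomogeneous random digraphs in \cite{OC}.
The limit theorem of \cite{OC} assumes personalization with a finite mean, and
its tail results concern indices above one.

The closest result on finite graphs is that of Cai, Caputo, Perarnau and
Quattropani \cite[Theorem 1.9]{CCPQ}. They consider the directed configuration
model with bounded out-degrees of at least two and power-law in-degrees of
index above two. They show that PageRank has the same index as the in-degree
for a given personalization that is uniform up to factors $n^{o(1)}$. The set
of all personalization vectors is considered in \cite{CCR}, where the question
is which orderings of the nodes can be produced. We know of no earlier sharp
bound on the tail that holds for all $Q$ simultaneously.

The number $\gamma$ itself is familiar. It is the characteristic exponent of
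the fixed-point equation \cite{AM}, and the Malthusian parameter of first
passage percolation with link lengths $\log(D_i/c)$, cf.\ \cite{BHH}.
Theorem \ref{T1} bounds the large values of a nonnegative supersolution by its
ordinary values, in analogy with the weak Harnack inequality \cite{Tr}. We
borrow three tools: the shortest-path exploration of first passage
percolation, the threshold construction for epidemics and bootstrap
percolation \cite{Se,JLTV}, and the loop-erasure formula
\cite[Chapter 9]{LL}.

\section{Lower Bounds for All Personalization Vectors}\label{S3}
We write whp for ``with probability tending to one as $n\to\infty$''.
Constants $C$ may change from line to line. They depend only on $c$, $\alpha$,
the law of $D$ and, in Sections \ref{S4} and \ref{S5}, on the fixed parameters
of the statement. Put
\[
\ell_j=\log(en/j),\qquad u_j=\max\{(j/n)^{1/\rho},\,1/n\}.
\]

\begin{theorem}\label{T1}
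There are $\eps_0>0$ and $C<\infty$ such that whp the following holds for all
$Q\in[0,\infty)^n$, all $\eps\le\eps_0$ and all $1\le j\le\eps n$:
\begin{eqnarray}
R_{(j)}&\le&\ell_j^C\,\frac nj\,u_j^{1-1/\gamma}R_{(\lceil\eps n\rceil)}
\ \le\ \ell_j^C\Big(\frac nj\Big)^{1/\kappa}R_{(\lceil\eps n\rceil)},
\label{H1}\\
R^*_{(j)}&\le&\ell_j^C\,u_j^{-1/\gamma}R^*_{(\lceil\eps n\rceil)}
\ \le\ \ell_j^C\Big(\frac nj\Big)^{1/\kappa^*}R^*_{(\lceil\eps n\rceil)}.
\label{H2}
\end{eqnarray}
\end{theorem}

The logarithmic factors depend on $n/j$ only, so the bounds pass to limit
distributions.

We need some notation. A link out of $i$ has weight $c/D_i$. The weight
$a(\pi)$ of a directed path $\pi$ is the product of the weights of its links.
Paths may repeat nodes and may have length zero. Let $A_{iv}$ be the total
weight of the links from $i$ to $v$, and let $g=\sum_{k\ge0}A^k$. The rows of
$A$ sum to $c$. Iterating (\ref{def}) gives
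\begin{equation}\label{paths}
R_v=(Qg)_v=\sum_i\sum_{\pi:\,i\to v}Q_ia(\pi),\qquad
R_v^*=\max_i\max_{\pi:\,i\to v}Q_ia(\pi).
\end{equation}
In particular, $Q\le R^*\le R$. Let $B_r(T)$ be the set of nodes reachable from
a set $T$ in at most $r$ steps, and let $\partial_r(T)$ be the set of nodes at
distance exactly $r$ from $T$. With $p(U)=\sum_{v\in U}p_v$ we have
\begin{equation}\label{pU}
|B_r(T)|\le2\Delta^r|T|,\qquad p(U)\le p_1+\dots+p_{|U|}\le C(|U|/n)^\eta .
\end{equation}
When links are revealed one at a time, a link whose target has already been
seen is called a \emph{collision}.

The proof of Theorem \ref{T1} rests on three lemmas. The first says that every
node has a growing neighborhood.

\begin{lemma}\label{L1}
There is $c_0>0$ such that whp $|\partial_r(v)|\ge c_02^r$ for all nodes $v$
and all $r\le\bar r=\lceil2\log_2\ell_1\rceil$.
\end{lemma}
\begin{proof}
Put $K=\lceil1/\eta\rceil$ and $N=2\Delta^{\bar r}=(\log n)^{O(1)}$.
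Breadth-first search from $v$ to depth $\bar r$ reveals at most $N$ links.
Each is a collision with conditional probability at most $Np_1$. Hence more
than $K$ collisions occur with probability at most $(N^2p_1)^{K+1}=o(1/n)$,
and whp this happens for no $v$.

Call a nonempty set closed if no link leaves it. In a minimal closed set $X$,
every node is the target of a link from $X$. If $|X|=s$, we can choose one
such link for each node, and at least one further link lands in $X$. So a
given $X$ is minimal closed with probability at most
$(\Delta s)^s\,sp_1\prod_{v\in X}p_v$. The sum over all $X$ with $s\le K$ is
$O(p_1)$. Thus whp there is no closed set of size at most $K$.

Assume both events. If $\partial_r(v)$ were empty, then $B_{r-1}(v)$ would be
closed. If its size is $s$, it has at least $2s$ links, of which exactly $s-1$
are not collisions. This would force $s<K$. So all layers are nonempty. A
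layer of size $L$ whose links cause no collision is followed by a layer of
size at least $2L$. Each of the at most $K$ other layers is followed by one of
size at least $\max(1,2L-K)\ge L/K$. We may take $c_0=(2K)^{-K}$.
\end{proof}

The second lemma gives the rate at which weight spreads. Its failure
probability is small enough for a union bound over starting sets.

\begin{lemma}\label{L2}
There are $\eps_1>0$ and $M_0,C<\infty$ with the following property. Fix $T$
and $r\ge1$, and condition on the links out of $B_{r-1}(T)$. Put $s=|B_r(T)|$
and $M=|\partial_r(T)|$, and suppose that
\[
M\ge M_0,\qquad s\le\eps_1n,\qquad (s/n)^\eta\ell_M\le1 .
\]
Then, with conditional probability at least $1-Ce^{-M/C}$, for every integer
$0\le i\le\eps_1n$ at least $(M+i)/2$ nodes are reached from $\partial_r(T)$ by
a path of weight at least $C^{-1}(M/(M+i))^{1/\gamma}$.
\end{lemma}
\begin{proof}
At the start the nodes of $B_r(T)$ are seen, and those of $\partial_r(T)$ are
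active with mass $1$. In one step we take an active node of largest mass $x$,
deactivate it, and reveal its out-degree $D$ and its links. Each previously
unseen target becomes seen and active, with mass $cx/D$. The out-degrees and
links of active nodes are always unrevealed. Each mass is the weight of a path
from $\partial_r(T)$. By induction, any two active masses differ by a factor
of at most $\Delta/c$.

By (\ref{pU}), a link revealed in step $i+1\le\eps_1n$ is a collision with
conditional probability at most
\[
q_i=C\big((s+\Delta(i+1))/n\big)^\eta .
\]
Choose $\eps_1$ so that $q_i\le1/(4\Delta)$. Let $N_i$ be the number of active
nodes and $X_i$ the number of collisions after $i$ steps. Then
$M+i-X_i\le N_i\le\Delta(M+i)$. We stop the process if $N_i<(M+i)/2$, which
requires $X_i>(M+i)/2$. The increments of $X_i$ lie in $[0,\Delta]$ and have
conditional mean at most $1/4$. By Azuma's inequality, the probability of
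stopping is at most $\sum_ie^{-(M+i)/(32\Delta^2)}\le Ce^{-M/C}$.

Let $Y_i$ be the sum of the $\gamma$th powers of the active masses, so that
$Y_0=M$. If step $i+1$ creates $J$ active nodes, then
\[
Y_{i+1}=Y_i(1+\zeta_i),\qquad
\zeta_i=\frac{x^\gamma}{Y_i}\big(J(c/D)^\gamma-1\big).
\]
Put $\zeta_i=0$ after stopping. Before stopping we have
$x^\gamma/Y_i\le C/(M+i)$, and the conditional mean of $J(c/D)^\gamma$ is at
least $m(\gamma)(1-q_i)=1-q_i$. Therefore
\[
|\zeta_i|\le\frac C{M+i},\qquad
E(\zeta_i\mid\mbox{past})\ge-\frac{Cq_i}{M+i}.
\]
The assumptions give
\[
\sum_{0\le i<\eps_1n}\frac{q_i}{M+i}\le
C(s/n)^\eta\ell_M+C\sum_{i=1}^n\frac{(i/n)^\eta}{i}\le C .
\]
Also $\sum_{i\ge0}(M+i)^{-2}\le2/M$. By the maximal form of Azuma's
inequality, all partial sums of the $\zeta_i$ exceed $-C$ with probability at
least $1-e^{-M/C}$. For large $M_0$ we have $|\zeta_i|\le1/2$, and hence
$\log(1+\zeta_i)\ge\zeta_i-\zeta_i^2$. Outside the two exceptional events it
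follows that $Y_i\ge M/C$ for all $i\le\eps_1n$. Each active mass $x'$ then
satisfies
\[
(x')^\gamma\ge(c/\Delta)^\gamma\,Y_i/N_i\ge C^{-1}M/(M+i).\qedhere
\]
\end{proof}

For an integer $k\ge1$ put
\[
r_k=\lceil2\log_2\ell_k\rceil,\qquad h_k=2\Delta^{r_k}k .
\]
In the rest of this section $k\le\eps_2n$, where $\eps_2>0$ is a sufficiently
small constant. Then $\ell_k$ is large, constant factors can be absorbed in
$\ell_k^C$, and $h_k\le\ell_k^Ck\le n$. We shall use
\begin{equation}\label{union}
\binom nk\le e^{k\ell_k},\qquad\sum_{k=1}^ne^{-k\ell_k}\to0 .
\end{equation}
We say that a node $v$ is \emph{$r$-trapped} by a set $U$ if $B_r(z)$ meets $U$
for every out-neighbor $z$ of $v$. The third lemma counts such nodes, and it
is the source of the exponent $\rho$.

\begin{lemma}\label{L3}
There is $C_1>0$ such that whp, for all $k\le\eps_2n$ and all sets $U$ with
$|U|\le h_k$, at most $\ell_k^{C_1}n(k/n)^\rho$ nodes are $r_k$-trapped by $U$.
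\end{lemma}
\begin{proof}
We omit the index $k$ and condition on the out-degrees. By monotonicity it is
enough to consider $|U|=h$. Fix such a set. Let $U_0=U$, and let $U_{t+1}$
consist of $U$ and all nodes with a link into $U_t$. A node is $r$-trapped
exactly when all its links land in $U_r$.

We generate the targets from i.i.d.\ uniform r.v.s $\xi_e$ on $[0,1)$, one for
each link $e$. Node $v$ is given an interval of length $p_v$, and $e$ points to
the node whose interval contains $\xi_e$. The intervals are laid out from left
to right: first those of $U_0$, then those of $U_1\setminus U_0$, and so on up
to $U_r$, and then all others. This is possible because $U_{t+1}$ is
determined by the links with $\xi_e<p(U_t)$. At each stage the unassigned
$\xi_e$ are conditionally independent and uniform on the remaining interval,
so the graph has the correct law. A link lands in $U_t$ if and only if
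$\xi_e<p(U_t)$.

Put $w=p_1+\dots+p_h$ and
\[
Z(y)=\sum_{v>h}p_v\Ii\{\xi_e<y\mbox{ for some link $e$ out of }v\}.
\]
Then $p(U)\le w$ and $p(U_{t+1})\le2w+Z(p(U_t))$. For fixed $y$ the terms of
$Z(y)$ are independent and lie in $[0,w/h]$, and $EZ(y)\le\Delta y$. Any sum
$S$ of independent r.v.s with values in $[0,b]$ satisfies
$Ee^{S/b}\le e^{2ES/b}$, and so
\begin{equation}\label{chern}
P\{S>2ES+b\lambda\}\le e^{-\lambda}.
\end{equation}
Take $\lambda=3h\ell$ and $y_t=5\ell w(3\Delta)^t$. By (\ref{chern}), the
following two statements hold except with probability $(r+1)e^{-3h\ell}$.
First, $Z(y_t)\le2\Delta y_t+3\ell w$ for all $t<r$. Second, at most
$2ny_r^d+3h\ell$ nodes have $\xi_e<y_r$ for all their links.

The first statement gives $p(U_t)\le y_t$ for $t\le r$ by induction. By
(\ref{pU}), $y_r\le\ell^C(k/n)^\eta$. The second statement then bounds the
number of trapped nodes by
\[
\ell^C\big(n(k/n)^{d\eta}+k\big)\le\ell^{C_1}n(k/n)^\rho .
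\]
There are at most $e^{h\ell}$ sets $U$, and $(r+1)e^{-2h\ell}\le e^{-k\ell}$.
Now (\ref{union}) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Call a set $\{v_1,\dots,v_k\}$ of $k$ nodes a \emph{$k$-packet} if there are
links $v_i\to z_i$ such that the balls $B_{r_k}(z_i)$ are pairwise disjoint.
Every single node is a $1$-packet.

\emph{Step 1: every packet reaches a positive fraction of the graph.}
Let $T$ be a fixed set of size $k\le\eps_2n$. If
$|\partial_{r_k}(T)|\ge c_0\ell_k^2k$, then the assumptions of Lemma \ref{L2}
hold for small $\eps_2$, since $s/n\le\ell_k^Ce^{-\ell_k}$ and
$\ell_M\le\ell_k$. The failure probability in that lemma is then at most
$e^{-2k\ell_k}$. By (\ref{union}), whp its conclusion holds for all such $k$
and $T$. From now on we assume this event and those of Lemmas \ref{L1} and
\ref{L3}. None of them involves $Q$, and the rest of the proof is
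deterministic.

For a $k$-packet put $T=\{z_1,\dots,z_k\}$. The set $\partial_{r_k}(T)$ is the
disjoint union of the sets $\partial_{r_k}(z_i)$, so it has at least
$c_0\ell_k^2k$ elements. Apply the conclusion of Lemma \ref{L2} with
$i=\lfloor\eps_1n\rfloor$. The first $r_k+1$ links of a path have weight at
least $(c/\Delta)^{r_k+1}$. Hence at least $\eps_1n/2$ nodes are reached from
the packet by a path of positive length and of weight at least
\[
y=\ell_k^{-C}(k/n)^{1/\gamma}.
\]
We say that the packet \emph{covers} these nodes. Every link has weight at
most $c$, so these paths have length at most some integer $I\le C\ell_k$.

\emph{Step 2: every set contains many packets.}
Let $|S|=j\le\eps_0n$, where $\eps_0\le\min(\eps_2,\eps_1/4)$ is small. Put
\[
B=(C_1+1)/\rho,\qquad k=\big\lceil n(j/n)^{1/\rho}\ell_j^{-B}\big\rceil .
\]
Then $k\le j$, $k/n\ge u_j\ell_j^{-B}$ and $\ell_k\le2\ell_j/\rho$. We claim
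that $S$ contains $N\ge j/(2k)$ disjoint $k$-packets. This is clear for $k=1$.
For $k\ge2$ rounding up at most doubles the value, so for small $\eps_0$
\[
k\le\ell_k^{C_1}n(k/n)^\rho\le2(2/\rho)^{C_1}j/\ell_j\le j/4 .
\]
Suppose that more than $j/2$ nodes of $S$ lie in no packet built so far.
Suppose also that $v_1,\dots,v_i$ and $z_1,\dots,z_i$, $i<k$, have been chosen
for a new packet. The union $U$ of the balls around $z_1,\dots,z_i$ has at
most $h_k$ elements. By Lemma \ref{L3} it traps at most $j/4$ nodes. So there
is an unused node $v_{i+1}\in S$ that is not trapped. It has an out-neighbor
$z_{i+1}$ whose ball avoids $U$. Thus the packet can be completed, which
proves the claim.

\emph{Step 3: the Max-linear model.}
Let $S$ consist of the $j$ nodes with the largest $R^*$, and take one packet
in $S$. By (\ref{def}), each node $v$ that it covers has
$R^*_v\ge yR^*_{(j)}$. Since $y\ge\ell_j^{-C}u_j^{1/\gamma}$, the first
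inequality in (\ref{H2}) follows.

\emph{Step 4: PageRank.}
Let $S$ consist of the $j$ nodes with the largest $R$. Let $N_v\le N$ be the
number of its $N$ packets that cover $v$. Since $\sum_vN_v\ge N\eps_1n/2$, at
least $\eps_1n/4$ nodes have $N_v\ge N\eps_1/4$. From $R=RA+Q$ we get
$R\ge RA^t$ for all $t$. Paths from different packets are different, so
\[
IR_v\ge\sum_{t=1}^I(RA^t)_v\ge N_v\,y\,R_{(j)} .
\]
Consequently,
\[
R_{(\lceil\eps n\rceil)}
\ge\ell_j^{-C}\,\frac jk\Big(\frac kn\Big)^{1/\gamma}R_{(j)}
\ge\ell_j^{-C}\,\frac jn\,u_j^{1/\gamma-1}R_{(j)} .
\]
This is the first inequality in (\ref{H1}). The second inequalities in
(\ref{H1}) and (\ref{H2}) follow from $u_j\ge(j/n)^{1/\rho}$ and
(\ref{kappa}), which gives $1/\kappa=1+(1/\gamma-1)/\rho$.
\end{proof}

\section{Personalization Vectors that Attain the Bounds}\label{S4}
For each of the two models a single vector attains the bound of
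Theorem \ref{T1} at all positions $j$.

\begin{theorem}\label{T2}
Let $\eps>0$ be sufficiently small and let $\delta>0$. There is $C$ such that
for large $n$, with probability at least $1-\delta$, there are vectors $Q$ and
$Q^*$ with the following property. PageRank with personalization $Q$ and the
Max-linear model with personalization $Q^*$ satisfy
$R_{(\lceil\eps n\rceil)}\le C$, $R^*_{(\lceil\eps n\rceil)}\le C$ and
\begin{equation}\label{sharp}
R_{(j)}\ge\ell_j^{-C}\,\frac nj\,u_j^{1-1/\gamma},\qquad
R^*_{(j)}\ge\ell_j^{-C}u_j^{-1/\gamma},\qquad 1\le j\le\eps n .
\end{equation}
\end{theorem}

To keep the ordinary ranks small we need an upper bound for a personalization
that does not depend on the graph.

\begin{lemma}\label{L4}
For each $\delta>0$ there is $C$ such that for every deterministic
$f\in[0,\infty)^n$, with probability at least $1-\delta$,
\[
(fg)_{(j)}\le C\Big(\frac{\ell_j^2}{j}\sum_if_i^\gamma\Big)^{1/\gamma}
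\qquad\mbox{for all }1\le j\le n .
\]
\end{lemma}
\begin{proof}
Call a path simple if its nodes $v_0,\dots,v_k$ are distinct. By decomposition
at the last visits to $v_0,v_1,\dots$, the paths whose loop erasure is a given
simple path $\pi$ have total weight $a(\pi)\prod_{t=0}^kg^{(t)}_{v_tv_t}$. Here
$g^{(t)}=(I-A^{(t)})^{-1}$, $I$ is the identity matrix, and $A^{(t)}$ is $A$
without the rows and columns $v_0,\dots,v_{t-1}$. Each factor is at least one.
By Cramer's rule it equals $\det(I-A^{(t+1)})/\det(I-A^{(t)})$. Extending
$v_0,\dots,v_k$ to an ordering of all nodes, we see that the product is at
most $1/\det(I-A)$. Thus
\begin{equation}\label{loop}
g_{iv}\le e^\Lambda\sum_{\pi:\,i\to v\ \mathrm{simple}}a(\pi),\qquad
\Lambda=-\log\det(I-A)=\sum_{k\ge1}\frac{\mathrm{tr}\,A^k}{k}.
\end{equation}
The number $c^{-k}(A^k)_{vv}$ is the probability that the random walk from $v$
is at $v$ at time $k$. Reveal the target of a link when the walk first uses
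it. A return requires that one of at most $k$ revealed targets equals $v$.
Hence $E(A^k)_{vv}\le kc^kp_v$ and $E\Lambda\le c/(1-c)$.

Let $\varphi(x)=\min(x,1)$. By (\ref{loop}) and the subadditivity of $\varphi$,
\begin{equation}\label{count}
\#\{v:(fg)_v>t\}\le e^\Lambda W(t),\qquad
W(t)=\sum_i\sum_{\pi\ \mathrm{simple\ from}\ i}\varphi(f_ia(\pi)/t).
\end{equation}
The nodes of a simple path have independent out-degrees, and $\sum_vp_v=1$.
Therefore, for any function $\psi\ge0$ and with $X_k=\prod_{t=1}^k(c/D_t)$,
where the $D_t$ are independent copies of $D$,
\begin{equation}\label{mto}
E\sum_{\substack{\pi\ \mathrm{simple\ from}\ i\\ \mathrm{of\ length}\ k}}
\psi(a(\pi))\le E\big[D_1\cdots D_k\,\psi(X_k)\big]
=\widetilde E\big[X_k^{-\gamma}\psi(X_k)\big].
\end{equation}
Under $\widetilde E$ the $D_t$ are i.i.d.\ and take the value $l$ with
probability $c^\gamma l^{1-\gamma}P\{D=l\}$. These probabilities sum to
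$m(\gamma)=1$. Since $X_{k+1}\le cX_k$, for every $q>0$
\[
\sum_{k\ge0}X_k^{-\gamma}\varphi(qX_k)
=q^\gamma\sum_{k\ge0}\min\{(qX_k)^{1-\gamma},(qX_k)^{-\gamma}\}\le Cq^\gamma .
\]
It follows that $EW(t)\le Ct^{-\gamma}\sum_if_i^\gamma$.

We may assume $f\ne0$. Choose $B_1$ with $P\{e^\Lambda>B_1\}\le\delta/2$. For
$j=1,2,4,\dots\le n$ put $t_j=(B\ell_j^2\sum_if_i^\gamma/j)^{1/\gamma}$. Then
$P\{B_1W(t_j)\ge j\}\le CB_1/(B\ell_j^2)$. The sum of $\ell_j^{-2}$ over these
$j$ is bounded uniformly in $n$. For large $B$ we obtain $(fg)_{(j)}\le t_j$
for all of them with probability at least $1-\delta$. The other values of $j$
follow by monotonicity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
In this proof $k$ runs over the powers of two in $[1,n]$. We write $u=k/n$ and
$I_k=\{v:k/2<v\le k\}$. Define
\[
f_v=u^{-1/\gamma}\ell_k^{-2/\gamma}\quad\mbox{for }v\in I_k,
\]
and $f_v=0$ elsewhere. Then $\sum_vf_v^\gamma\le n\sum_k\ell_k^{-2}\le Cn$. By
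Lemma \ref{L4}, with probability at least $1-\delta/3$,
\begin{equation}\label{bulk}
(fg)_{(\lceil\eps n/2\rceil)}\le C .
\end{equation}
If $\rho=1$, take $Q=Q^*=f$. Then (\ref{sharp}) follows from $R\ge R^*\ge f$
on the block $I_k$ with $2j\le k<4j$.

Let now $\rho=d\eta<1$. We place the personalization on nodes that link only
to one block $I_k$. Let $S_k$ be the set of nodes that have out-degree $d$ and
all their links in $I_k$. These sets are disjoint. We have
$p_v\asymp u^\eta/k$ on $I_k$, so $|S_k|$ is binomial with mean
$\mu_k\asymp nu^\rho\ge n^{1-\rho}$. By Chebyshev's inequality, whp
$\mu_k/2\le|S_k|\le2\mu_k$ for all $k$.

For $k\ge2$ we thin $S_k$. Given the links of a node $i$, a node $v\in I_k$
receives on average at most $ndp_v\,p(I_k)^{d-1}\le Cu^{\rho-1}$ links from
$S_k\setminus\{i\}$. Discard $i\in S_k$ if one of its targets receives more
than $B\ell_k^2u^{\rho-1}$ links from $S_k\setminus\{i\}$, and call the
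remaining set $S_k'$. Markov's inequality gives
$E|S_k\setminus S_k'|\le C\mu_k/(B\ell_k^2)$. So for large $B$, with
probability at least $1-\delta/3$, we have $|S_k\setminus S_k'|\le\mu_k/4$ for
all $k$, and then $|S_k'|\ge\mu_k/4$. Each node of $I_k$ receives at most
$B\ell_k^2u^{\rho-1}+d$ links from $S_k'$.

List the nodes of $S_1$ as $s_1,s_2,\dots$ and put
\[
Q_{s_i}=\frac{n^{1/\gamma}}{i}\,\ell_1^{-2-2/\gamma},\qquad
Q_v=u^{1-\rho-1/\gamma}\ell_k^{-2-2/\gamma}\quad(v\in S_k',\ k\ge2),
\]
\[
Q_v^*=u^{-1/\gamma}\ell_k^{-2/\gamma}\quad(v\in S_k,\ k\ge1).
\]
All other entries are zero. The bound on the number of incoming links, and
$\sum_{i\le n}1/i\le\ell_1$ for node $1$, give $QA\le Cf$. Every path of
positive length from $S_k$ starts with a link into $I_k$. By (\ref{paths}),
\[
R=Q+QAg\le Q+Cfg,\qquad R^*\le Q^*+fg .
\]
Both $Q$ and $Q^*$ are at most $u^{-1/\gamma}$ on $S_k$. So each of them
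exceeds $t$ on at most $\sum_{k:\,u<t^{-\gamma}}2\mu_k\le Cnt^{-\gamma\rho}$
nodes. This is less than $\eps n/2$ for a large constant $t$. Together with
(\ref{bulk}) this bounds $R_{(\lceil\eps n\rceil)}$ and
$R^*_{(\lceil\eps n\rceil)}$ by a constant.

Given $j\le\eps n$, take the smallest $k$ with $\mu_k\ge4j$. It exists if
$\eps$ is small, and it satisfies $u\asymp u_j$ and $\ell_k\le C\ell_j$. The
values of $Q^*$ on $S_k$ give the second bound in (\ref{sharp}). If $k\ge2$,
then $u^\rho\asymp j/n$, and the values of $Q$ on $S_k'$ give the first bound.
If $k=1$, it follows from the values of $Q$ at $s_1,\dots,s_j$.
\end{proof}

\begin{corollary}\label{C1}
Consider graphs of size $n\to\infty$ that satisfy the conclusion of
Theorem \ref{T1}.
\begin{enumerate}
\item[(i)] Take any personalization vectors and any numbers $b_n>0$. If the
empirical law of $R/b_n$ converges weakly to a probability distribution $F$,
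then $1-F(x)\le x^{-\kappa+o(1)}$. The same holds for $R^*$ with $\kappa^*$ in
place of $\kappa$.
\item[(ii)] Suppose that the graphs also satisfy the conclusion of
Theorem \ref{T2} with fixed constants. For its vectors, the empirical laws of
$R$ and $R^*$ are tight, and all their limit points have tail indices $\kappa$
and $\kappa^*$, respectively.
\end{enumerate}
\end{corollary}
\begin{proof}
In (i), tightness implies that $R_{(\lceil\eps_0n\rceil)}/b_n$ is bounded.
Taking $j=\lfloor tn\rfloor$ in (\ref{H1}), we see that the $(1-t)$-quantile
of $F$ is $O(t^{-1/\kappa}\log^C(e/t))$ as $t\to0$. In (ii) the same bound
holds with $b_n=1$, which gives tightness. By (\ref{sharp}) the quantile is
also at least $t^{-1/\kappa+o(1)}$. The argument for $R^*$ is the same.
\end{proof}

Thus, if $\alpha<d/(d-1)$, the vector $Q^*$ gives the Max-linear model a tail
index that PageRank cannot have under any personalization or scaling. The
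reason is that many sources can be routed through few hubs. PageRank adds
their contributions at a hub, whereas the Max-linear model keeps only the
largest one. The ordinary values of the Max-linear model are therefore much
lower.

\section{Application to Independent Personalization}\label{S5}
In this section $Q_1,\dots,Q_n$ are i.i.d., independent of the graph, and
\begin{equation}\label{pareto}
P\{Q_i>x\}=x^{-\beta},\qquad x\ge1,\qquad0<\beta<1 .
\end{equation}
We use a standard property of uniform order statistics, which follows from
their representation by sums of exponential r.v.s. For each $\delta>0$ there
is $C$ such that, with probability at least $1-\delta$,
\begin{equation}\label{order}
C^{-1}(n/j)^{1/\beta}\le Q_{(j)}\le C(n/j)^{1/\beta},\qquad1\le j\le n .
\end{equation}

\begin{theorem}\label{T3}
Let (\ref{pareto}) hold with $\beta\ne\gamma$, and put
$\nu=\max(\beta,\gamma)$. For each $\delta>0$ there is $C$ such that for large
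$n$, with probability at least $1-\delta$,
\[
C^{-1}n^{1/\beta}j^{-1/\nu}\le R^*_{(j)}\le R_{(j)}
\le Cn^{1/\beta}j^{-1/\nu}\ell_j^{2/\nu},\qquad1\le j\le\eps_0n .
\]
On these events, after division of the ranks by $n^{1/\beta-1/\nu}$, all limit
points of both empirical laws have tail index $\max(\beta,\gamma)$.
\end{theorem}
\begin{proof}
Let $\beta>\gamma$, so that $m(\beta)<1$. The lower bound follows from
$R^*\ge Q$ and (\ref{order}). For $a>0$ we have
\begin{equation}\label{phi}
E\varphi(aQ_1)=\int_0^1P\{aQ_1>s\}\,ds\le\frac{a^\beta}{1-\beta}.
\end{equation}
Take $f=Q$ in (\ref{count}). By (\ref{mto}) and (\ref{phi}),
\[
EW(t)\le Cnt^{-\beta}\sum_{k\ge0}m(\beta)^k\le Cnt^{-\beta}.
\]
The last paragraph of the proof of Lemma \ref{L4}, with
$t_j=(B\ell_j^2n/j)^{1/\beta}$, gives the upper bound.

Let $\beta<\gamma$, and condition on a vector $Q$ satisfying (\ref{order}).
Then $\sum_iQ_i^\gamma\le Cn^{\gamma/\beta}$, and Lemma \ref{L4} gives the
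upper bound. Let $T$ consist of the node with the largest $Q$, and let $r$ be a
large constant. By Lemma \ref{L1}, whp $c_02^r\le M\le s\le2\Delta^r$ in the
notation of Lemma \ref{L2}. So that lemma applies for large $n$, and its
failure probability is arbitrarily small if $r$ is large. With $i=2j$ it gives
$j$ nodes that are reached from $T$ by paths of weight at least
$C^{-1}j^{-1/\gamma}$. Hence $R^*_{(j)}\ge C^{-1}Q_{(1)}j^{-1/\gamma}$.

The statement about limit points follows as in Corollary \ref{C1}.
\end{proof}

The extremal index changes its behavior at the same point $\beta=\gamma$. The
factor $1/(1-m(\beta))$ in the next proof is known from the tail asymptotics
for $\beta>1$, see \cite{JO,OC}.

\begin{theorem}\label{T4}
Under (\ref{pareto}), PageRank and the Max-linear model have the same extremal
index in the sense of Definition \ref{D2}, namely
\[
\theta=\max\{0,\ 1-c^\beta ED^{1-\beta}\}.
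\]
In particular, $\theta=0$ if and only if $\beta\le\gamma$.
\end{theorem}
\begin{proof}
Put $\sigma_K=\sum_{k=0}^Km(\beta)^k$ and $\sigma=\lim_K\sigma_K\le\infty$.
For $y>0$ let
\[
H_n(y)=\sum_vP_G\{R_v>yn^{1/\beta}\},
\]
and define $H_n^*(y)\le H_n(y)$ in the same way for $R^*$.

\emph{Step 1: local structure.}
We call $B_K(i)$ a tree if its exploration has no collision. Then each
$v\in B_K(i)$ is reached from $i$ by exactly one path of length at most $K$.
Denote its weight by $a_{iv}$. For fixed $K$, the balls around a fixed number
of uniformly chosen nodes are disjoint trees with probability $1-O(p_1)$. With
the same probability they can be coupled with independent Galton--Watson trees
with offspring $D$. Call $i$ good if $B_K(i)$ is a tree and meets at most
$n\sqrt{p_1}$ of the balls $B_K(i')$. By Markov's inequality all but $o_P(n)$
nodes are good. The coupling for one and for two nodes, together with
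Chebyshev's inequality, gives
\begin{equation}\label{lln}
\frac1n\sum_{i\ \mathrm{good}}\ \sum_{v\in B_K(i)}a_{iv}^\beta\to\sigma_K
\quad\mbox{in probability}.
\end{equation}

\emph{Step 2: the maximum.}
The nodes with the $J$ largest values of $Q$ are uniformly placed, so their
balls are whp disjoint trees. In that case
\[
Q_{(1)}\le R^*_{(1)}\le R_{(1)}\le Q_{(1)}
+\frac1{1-c}\Big(c^KJQ_{(1)}+\sum_{j>J}Q_{(j)}\Big).
\]
Under (\ref{order}) the last sum is at most $Cn^{1/\beta}J^{1-1/\beta}$.
Choosing first $J$ and then $K$ large, we get
$R_{(1)}-Q_{(1)}=o_P(n^{1/\beta})$. Hence, in probability,
\begin{equation}\label{max}
P_G\{R_{(1)}\le yn^{1/\beta}\}\to\exp(-y^{-\beta}),
\end{equation}
and the same holds for $R^*$.

\emph{Step 3: a lower bound for $H_n^*$.}
Put $x=yn^{1/\beta}$. For good $i$ and $v\in B_K(i)$ consider the event that
$Q_ia_{iv}>x$, while $Q_{i'}\le x$ for all $i'\ne i$ with $v\in B_K(i')$. It
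implies $R_v^*>x$. For fixed $v$ these events are disjoint. For large $n$ each
has conditional probability at least
$a_{iv}^\beta x^{-\beta}(1-x^{-\beta})^{n\sqrt{p_1}}$. By (\ref{lln}), for
every $K$,
\begin{equation}\label{low}
H_n^*(y)\ge\sigma_Ky^{-\beta}-o_P(1).
\end{equation}

\emph{Step 4: an upper bound for $H_n$ when $m(\beta)<1$.}
We first show that
\begin{equation}\label{gbeta}
\frac1n\sum_{i,v}g_{iv}^\beta\le\sigma+o_P(1).
\end{equation}
Let $K'>K$. If $B_{K'}(i)$ is a tree, then $g_{iv}\le a_{iv}+c^{K'}/(1-c)$ for
$v\in B_K(i)$. There are $o_P(n)$ other nodes $i$, and always
$g_{iv}\le1/(1-c)$. So the pairs with $v\in B_K(i)$ contribute at most
$\sigma_K+C\Delta^Kc^{\beta K'}+o_P(1)$ to (\ref{gbeta}). By (\ref{loop}) and
the subadditivity of $x^\beta$, the other pairs contribute at most
$e^{\beta\Lambda}n^{-1}\sum a(\pi)^\beta$, where the sum is over simple paths
of length greater than $K$. Here $\Lambda$ is tight, and by (\ref{mto}) the
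mean of $n^{-1}\sum a(\pi)^\beta$ is at most $\sigma-\sigma_K$. Letting $n$,
then $K'$, and then $K$ tend to infinity proves (\ref{gbeta}).

By subadditivity, (\ref{phi}) and (\ref{gbeta}),
\[
\int_0^yH_n(s)\,ds=\sum_vE_G\min(R_vn^{-1/\beta},y)
\le\sigma\int_0^ys^{-\beta}ds+o_P(1).
\]
For $0<z<y$, (\ref{low}) and the monotonicity of $H_n$ give
$\int_0^zH_n(s)\,ds\ge\sigma\int_0^zs^{-\beta}ds-o_P(1)$. Subtracting, we
obtain $H_n(y)\le\sigma z^{-\beta}+o_P(1)$. Letting $z\uparrow y$, we conclude
that $H_n(y)$ and $H_n^*(y)$ both tend to $\sigma y^{-\beta}$ in probability.

\emph{Step 5: conclusion.}
Given the graph, $R_v$ and $R_v^*$ have continuous distributions. So for
$n>\tau$ there is a level $x_n$ at which the expected number of exceedances is
exactly $\tau$. If $m(\beta)<1$, Step 4 shows that
$x_nn^{-1/\beta}\to(\sigma/\tau)^{1/\beta}$ in probability. Then (\ref{max})
gives $\theta=1/\sigma=1-m(\beta)$. If $m(\beta)\ge1$, then
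$\sigma_K\to\infty$, and (\ref{low}) shows that $x_nn^{-1/\beta}\to\infty$ in
probability. Then (\ref{max}) gives $\theta=0$. The same reasoning applies to
$R^*$, and to any levels that satisfy the first condition of
Definition \ref{D2}.
\end{proof}

These results show where the formulas of \cite{M17} cease to describe ranks on
a graph. In our model the tail index $\min(k,\alpha,\beta)$ does not carry
over when $\beta<\gamma$, since both models then have tail index $\gamma$. For
every $\beta<1$ the extremal index of Definition \ref{D2} is smaller than
$(1-c)^\beta$, because $1-m(\beta)<1-c^\beta\le(1-c)^\beta$. It vanishes as
soon as $c\ge(ED^{1-\beta})^{-1/\beta}$, and this threshold is less than one.
The equality of the indices of the two models does hold in Theorems \ref{T3}
and \ref{T4}. By Corollary \ref{C1}, the equality of the tail indices can fail
when $\alpha<d/(d-1)$ and the personalization depends on the links.

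We have not determined the best powers of the logarithms in Theorems \ref{T1}
and \ref{T2}, and Theorem \ref{T3} leaves out $\beta=\gamma$. The assumption
$d\ge2$ is used in Lemmas \ref{L1} and \ref{L2}. Nodes of out-degree one form
long chains along which rank decays without spreading, and the optimal indices
for such graphs remain to be found.

\end{document}
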